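# Minimax Regret Treatment Choice with Quadratic Cross-Covariate Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies finite sample minimax regret choice between two treatments at many covariate values, when mean outcomes are linked by quadratic restrictions centered at zero treatment effect. The covariate distribution is known, and the guarantees do not depend on the sample size or the number of covariate values. There are three results. (i) With normal data of known variance and one quadratic restriction, such as a bound on a variance or a Sobolev norm, a convex program yields a rule whose maximal regret is at most three times the minimax value, for every fixed design. With $J$ restrictions, the factor is of order $\sqrt{\log J}$. (ii) With arbitrary bounded outcomes, and one restriction that keeps means within the outcome range, the factor is 6.25. A suitably chosen nonsequential design is then within a factor of 12 of the best sequential design. (iii) Unless NP $\subseteq$ BPP, no polynomial time rule comes within a factor of 1.0001 of minimax regret in all problems covered by (i).

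**Keywords:** Finite sample theory, minimax regret, treatment choice, covariates, experimental design.

**JEL classification codes:** C44, C14.

## 1 Introduction

This paper asks how a minimax regret decision maker should pool sample information across covariate values. Stoye (2009), sharpening Manski (2004), showed that she need not pool at all if the state space leaves different covariate values unrelated. With a continuous covariate, she may even discard the sample. He considered this pathological and proposed two remedies: restrict the states, or restrict the priors that Nature may use. I analyze both remedies for quadratic restrictions.

Finite sample solutions for restricted state spaces are scarce. Stoye (2012) bounds the effect of the covariate and finds that complete pooling is optimal for tight bounds and complete separation for loose ones. Ishihara and Kurisu (2022) propose shrinkage rules for the intermediate range and compare them with those two extremes. For a *single* binary decision with normal data, Yata (2021) finds an exact solution for convex, centrosymmetric state spaces; see also Ishihara and Kitagawa (2021) and Montiel Olea, Qiu, and Stoye (2023). Applying that solution at each covariate value can be worse than optimal by an arbitrarily large factor (example 1 below). For many simultaneous decisions, optimality has mostly been established in terms of rates, for particular smoothness classes and regular designs (Yang 1999, Audibert and Tsybakov 2007, Koch et al. 2026).

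The results below determine finite sample minimax regret up to a small numerical factor for every centered ellipsoid and every fixed design. The sample and the treatment population may have different covariate distributions, and treatment effects need not be identified. The benchmark is the best of *all* treatment rules. To my knowledge, no guarantee of this generality was available. I also show that some factor above one is unavoidable for efficiently computable rules, under a standard complexity assumption. The exact solutions of Stoye and Yata therefore have no tractable extension to this class of problems.

Several ingredients are borrowed. Near optimality of linear *estimators* is a classic theme (Pinsker 1980, Donoho, Liu, and MacGibbon 1990, Donoho 1994). The closest such work is Juditsky and Nemirovski (2018), who combine semidefinite programs with Gaussian priors and lose logarithmic factors. Random signs in a well chosen basis are a rounding device of Nemirovski, Roos, and Terlaky (1999). Adding normal noise to a linear index is due to Stoye (2012) and Yata (2021). Lower bounds for estimation do not by themselves bound regret, however, because an estimation error is costless if the sign of the effect is clear. The task here is to keep that sign in doubt at all covariate values at once.

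Section 2 describes the problem and a relaxation of the statistical game. Section 3 treats normal data. Section 4 treats bounded outcomes and sample design. Section 5 contains the impossibility result, and section 6 concludes. Proofs are in the appendix.

## 2 Setting the Stage

### 2.1 The Decision Problem

A covariate takes finitely many values $x$, with known frequencies $p_x>0$ in the treatment population. (Corollary 1 allows for continuous covariates.) The conditional average effect of treatment 1 relative to treatment 0 is
$$\tau_x=e_x'\theta ,$$
where $e_x$ is known and $\theta\in\mathbb R^d$ is not. For instance, $\theta$ may list all conditional mean outcomes, net of a reference level. Prior information is that $\theta$ lies in
$$\Theta\equiv\{\theta:\theta'A_j\theta\le 1,\ j=1,\dots,J\},$$
where the $A_j$ are positive semidefinite. They may be singular, so that some directions are unrestricted.

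The case $J=1$ covers a bound on the variance of $\tau_x$, on the sum of squared differences between neighboring covariate values, or on a Sobolev or kernel norm. A Lipschitz condition takes one restriction per pair of covariate values.

A treatment rule $\delta$ maps data into probabilities $\delta_x$ of assigning treatment 1. Its regret is
$$R(\delta,\theta)\equiv\sum_x p_x\left[\tau_x^+(1-\mathbb E\delta_x)+\tau_x^-\,\mathbb E\delta_x\right],$$
where $\tau^\pm\equiv\max\{\pm\tau,0\}$. The minimax regret value is $R^*\equiv\inf_\delta\sup_{\theta\in\Theta}R(\delta,\theta)$.

For the second remedy, let $\Gamma$ collect the priors $\pi$ with $\int\theta'A_j\theta\,d\pi\le1$ for all $j$, and let $R^*_\Gamma\equiv\inf_\delta\sup_{\pi\in\Gamma}\int R(\delta,\theta)\,d\pi$.

Except in section 4, the data are
$$Z=H\theta+\xi,\qquad \xi\sim N(0,I),$$
for an arbitrary known matrix $H$. Any known nonsingular error covariance can be absorbed into $H$.

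Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and let $Q\equiv1-\Phi$. The symbol $\preceq$ is the semidefinite order.

### 2.2 A Relaxed Game

Suppose that only covariate value $x$ mattered. By randomizing evenly between $\theta$ and $-\theta$, Nature could force regret $|e_x'\theta|\,Q(\|H\theta\|)$. Without cross-covariate restrictions, she can run such lotteries independently at all covariate values, as in the proof of Stoye's (2009) proposition 3. With restrictions, the lotteries compete for a common budget.

The following relaxation accounts for that budget. Nature first commits to a matrix in
$$\mathcal C\equiv\{C\succeq0:\operatorname{tr}(A_jC)\le1,\ j=1,\dots,J\}.$$
She may then choose a different pair $\pm\theta$ for each $x$, provided that $\theta\theta'\preceq C$. Her payoff is
$$U\equiv\sup_{C\in\mathcal C}\sum_xp_x\,\rho_x(C),\qquad \rho_x(C)\equiv\max_{\theta\theta'\preceq C}\ e_x'\theta\;Q(\|H\theta\|).\tag{1}$$
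It is not evident that $U$ bounds $R^*$ in either direction. Nature is confined to two-point priors, but these need not be compatible with one another.

One more quantity will be useful. For $C,M\succeq0$, define
$$D(C,M)\equiv C^{1/2}\left(I+C^{1/2}MC^{1/2}\right)^{-1}C^{1/2},\qquad \sigma_x(C,M)\equiv\sqrt{e_x'D(C,M)e_x}.$$
This is the posterior standard deviation of $\tau_x$ under the prior $N(0,C)$, after a normal experiment with information matrix $M$.

## 3 Treatment Choice with Normal Data

### 3.1 The Treatment Rule

A *probit rule* is specified by vectors $w_x$ and positive numbers $s_x\ge\|w_x\|$. It assigns treatment 1 at $x$ if
$$w_x'Z+\sqrt{s_x^2-\|w_x\|^2}\;\zeta>0,$$
where $\zeta$ is an independent standard normal draw. Let $r_x\equiv e_x-H'w_x$, so that $-r_x'\theta$ is the bias of $w_x'Z$ as an estimator of $\tau_x$. Define
$$G(\gamma,s)\equiv\max_{u\ge0}\left\{\tfrac14\gamma\,Q(u)^2+s\,u\,Q(u)\right\}$$
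and consider the convex program
$$\inf_{w,\ \gamma>0,\ \lambda\ge0}\ \sum_xp_x\,G(\gamma_x,\|w_x\|)+\sum_j\lambda_j\quad\text{s.t.}\quad\sum_xp_x\frac{r_xr_x'}{\gamma_x}\preceq\sum_j\lambda_jA_j.\tag{2}$$

**Proposition 1** *(i) Given a feasible point of (2), the probit rule with $s_x=\max\{\|w_x\|,\gamma_x/\sqrt{8\pi}\}$ satisfies*
$$R(\delta,\theta)\le\sum_xp_x\,G(\gamma_x,\|w_x\|)+\sum_j\lambda_j\,\theta'A_j\theta\qquad\text{for all }\theta\in\mathbb R^d.$$

*(ii) The value of (2) is $U$. Some probit rule has expected regret of at most $U$ under every $\pi\in\Gamma$. In particular, $R^*\le R_\Gamma^*\le U$.*

*(iii) Suppose that $\theta$ splits into blocks indexed by $x$, that $e_x$ involves only block $x$, and that each $A_j$ and each row of $H$ involves only one block. Then $R^*=U$.*

Part (iii) shows that nothing is lost in two cases that were already understood. One is the normal version of Stoye's separation result. The other is a single covariate value, where it gives Yata's value for these state spaces.

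The bound in (i) also holds outside $\Theta$. It therefore limits the damage if the restrictions were misspecified.

### 3.2 Value of the Decision Problem

The main result is that the rule just found is never far from optimal.

**Proposition 2** *(i) If $J=1$, then $U\le3R^*$. More precisely, with $S\equiv\sup_{C\in\mathcal C}\sum_xp_x\,\sigma_x(C,H'H/0.134)$,*
$$0.176\,S\ \le\ R^*\ \le\ U\ \le\ 0.527\,S.$$

*(ii) For every $J$, $U\le2R_\Gamma^*$.*

*(iii) For every $J$, $U\le5\sqrt{\log(566J)}\;R^*$.*

The factor 3 remains valid if $G$ in (2) is replaced by its upper bound $0.527^2\gamma/4+0.134\,s^2/\gamma$. Taking Schur complements then turns (2) into an ordinary semidefinite program of polynomial size.

The idea behind the lower bounds is as follows. Nature takes a matrix $C$ from the relaxed game. She computes the uncertainty that would remain after an experiment several times larger than the actual one, and adopts this residual covariance for her prior. The actual experiment then reveals little about any $\tau_x$, so every sign stays in doubt. Yet the prior standard deviation of each $\tau_x$ is still at least a fixed multiple of $\rho_x(C)$. For $J=1$, random signs reproduce this covariance without leaving $\Theta$.

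Because the factor is free of dimensions, it extends to continuous covariates.

**Corollary 1** *Let $\Theta$ be the unit ball of a separable Hilbert space, and let $H$ be a bounded linear map into a Euclidean space. Let the covariate have any known distribution $P$, with $x\mapsto e_x$ measurable and $\int\|e_x\|\,dP<\infty$. Then the infimum of maximal regret over probit rules is at most $3R^*$.*

The next example shows why the decisions must be considered jointly.

**Example 1** *There are $K\ge2$ equally frequent covariate values, $Z_x=\tau_x+\xi_x$, and the restriction is $\sum_x(\tau_x-\bar\tau)^2\le B^2$, where $\bar\tau$ is the average effect. Then*
$$U=\max_{a\ge0,\ 0\le b\le B}\ \frac{a+b}{\sqrt K}\;Q\!\left(\sqrt{a^2+\frac{b^2}{K-1}}\right).$$
*For $B=1$, this is at most $0.67/\sqrt K$. In contrast, solving the minimax regret problem separately for each $x$, using all data and the same restriction, leads to no pooling and to maximal regret of about $0.17$ for every $K$.*

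Any one covariate value may be exceptional here, but most of them cannot be. Program (2) exploits this.

Some dependence on $J$ in proposition 2(iii) is unavoidable for probit rules.

**Example 2** *Let the $e_x$ be the equally weighted rows of a $d\times d$ Hadamard matrix, let $H=I$, and let $\Theta=\{\theta:\|\theta\|_1\le\sqrt d\}$, which takes $J=2^d$ restrictions. Every probit rule has maximal regret of at least $Q(1)\sqrt d$, whereas $R^*\le2(2d\log2d)^{1/4}$.*

## 4 Treatment Choice with Bounded Outcomes

I now drop normality and return to the outcome model of Manski (2004) and Stoye (2009). There are finitely many sampling cells $i$. An outcome $Y$ drawn from cell $i$ has an arbitrary distribution on $[0,1]$ with mean $(1+f_i'\theta)/2$. In the leading case, cells are treatment-covariate pairs $(t,x)$ and $e_x=(f_{1x}-f_{0x})/2$. Maximal regret is taken over $\theta\in\Theta$ and over all outcome distributions with these means.

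Assume that $J=1$ and that
$$|f_i'\theta|\le1\quad\text{for all }i\text{ and all }\theta\in\Theta.\tag{3}$$
Thus, the quadratic restriction itself keeps means within the outcome range.

An *allocation* is a vector $n\ge0$ with $\sum_in_i=N$, where $N$ is the sample size. It can be implemented by *random sampling*, in which cells are drawn independently with probabilities $n_i/N$. If it is integer, it can also be implemented by *stratification*. A *sequential design* lets the probabilities for the next cell depend on all previous cells and outcomes. Define
$$M(n)\equiv\sum_in_if_if_i',\qquad\Lambda(n)\equiv\sup_{C\in\mathcal C}\sum_xp_x\,\sigma_x(C,2M(n)).$$

If observation $k$ comes from cell $i_k$, a *clipped linear rule* sets
$$\hat\tau_x=\sum_{k=1}^N\frac{w_{x,i_k}}{\sqrt{n_{i_k}}}(2Y_k-1),\qquad\delta_x=\min\left\{1,\max\left\{0,\ \frac12+\frac{2\hat\tau_x}{\gamma_x}\right\}\right\}.$$
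Its parameters will be taken from (2), with $H$ having rows $\sqrt{n_i}f_i'$ and with $G$ replaced by $\gamma/16+s^2/(2\gamma)$. This is again a semidefinite program.

**Proposition 3** *Let $J=1$ and assume (3).*

*(i) Let allocation $n$ be implemented by random sampling or stratification. The infimum of maximal regret over clipped linear rules is at most $\Lambda(n)/2$. Every rule has maximal regret of at least $0.0801\,\Lambda(n)$.*

*(ii) The function $\Lambda$ is convex. Let $n^*$ minimize it over a compact convex set $\mathcal N$ of allocations. Consider any sequential design with $N$ observations whose expected cell counts lie in $\mathcal N$ in every state. Under this design, every rule has maximal regret of at least $0.0419\,\Lambda(n^*)$.*

Hence, a clipped linear rule is within a factor of 6.25 of minimax regret for the given design. Combined with random sampling according to $n^*$, it is within a factor of 12 of the best combination of sequential design and rule.

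If $\mathcal N$ contains all allocations, the sequential experimenter may recruit whichever covariate values she likes. If $\mathcal N$ imposes $n_{0x}+n_{1x}=Np_x$, the result covers response-adaptive assignment of randomly arriving subjects. Sequential designs were excluded from Stoye's (2009) analysis of covariates. Under the present assumptions, they cannot improve the order of minimax regret.

## 5 Limits of Exact Analysis

Return to normal data. Call a family of rules *efficient* if a randomized algorithm can draw the assigned treatment in time polynomial in the size of the problem. The algorithm is given the rational inputs $(p,e,H,A_1)$, the covariate value, and polynomially many digits of $Z$.

**Proposition 4** *Consider problems with $J=1$.*

*(i) It is NP-hard to approximate $R^*$ within any fixed factor smaller than $\sqrt{\pi/2}$.*

*(ii) Unless NP $\subseteq$ BPP, no efficient family of rules has maximal regret of at most $1.0001R^*$ in all such problems. This holds even if $Z$ is a scalar.*

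Part (i) is a direct translation of a theorem of Briët, Regev, and Saket (2017). It does not imply (ii), because a good rule may be easy to find even if its maximal regret is hard to compute. In the problems used for (i), tossing a coin is optimal.

For (ii), I add one covariate value at which there are data. How strongly the decision maker should respond to these data depends on how much harm Nature could do by spending her budget elsewhere. A nearly optimal response therefore reveals the quantity that is hard to compute.

## 6 Concluding Remarks

Quadratic restrictions turn minimax regret into a usable guide to pooling. One convex program supplies a treatment rule together with a bound on its regret, and with a single restriction no other rule can improve on that bound by more than a small factor.

The results also support Stoye's (2009) expectation that restricted minimax regret would come close to robust Bayesian analysis. Up to the stated constants, its value is the largest average posterior standard deviation generated by a normal prior in $\Gamma$.

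The constants 3, 6.25, and 12 are not claimed to be sharp, and neither is 1.0001. The analysis uses two treatments, unconstrained assignment, and symmetry of $\Theta$ about zero. It does not cover monotonicity restrictions or capacity constraints. Sparsity restrictions call for other rules, as example 2 shows.

## A Proofs

**Preliminaries.** Regret at $x$ equals $\frac12\left(|\tau_x|-\tau_x\mathbb E(2\delta_x-1)\right)$. Under any prior, the expected regret of any rule at $x$ is therefore at least
$$\tfrac12\left(\mathbb E|\tau_x|-\mathbb E\left|\mathbb E(\tau_x\mid\text{data})\right|\right).\tag{4}$$

I use Sion's (1958) theorem in this form. Infimum and supremum can be interchanged for a continuous function on a product of convex sets, one of them compact, if the function is quasiconvex in the minimizing variable and quasiconcave in the maximizing one.

**Lemma 1** *(a) Let $h(u)=\gamma Q(u)^2/4+suQ(u)$, with $\gamma>0$ and $s\ge0$. Then $h'=Q\phi\,(s\ell-\gamma/2)$, where $\ell$ is strictly decreasing on $\mathbb R$, $\ell(0)=\sqrt{2\pi}$, and $\ell(1)<0$.*

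*(b) For $(c,\nu)=(0.527,0.134)$ and for $(c,\nu)=(0.5,0.16)$, one has $\sqrt{1+u^2/\nu}\;Q(u)\le c$ for all $u\ge0$.*

*Proof.* Let $\psi(u)=Q(u)/\phi(u)=\int_0^\infty e^{-uy-y^2/2}dy$. Then $\psi'=u\psi-1<0$.

(a) Differentiation gives $\ell=1/\phi-u/Q$ and
$$\ell'=-\frac{\phi}{Q^2}\left(\psi+u-u\psi^2\right).$$
For $u\ge0$, the bracket is positive because $u\psi<1$. For $u<0$, it is positive because $\psi>\psi(0)>1$. Finally, $\psi(1)<1$ gives $\ell(1)<0$.

(b) The derivative of $\sqrt{1+u^2/\nu}\,Q(u)$ has the sign of $\chi(u)-\nu$, where $\chi(u)=u\psi-u^2$. Since $u\psi=1-\int_0^\infty ye^{-uy-y^2/2}dy$, the function $\chi$ is strictly concave. Also, $\chi(0)=0$ and $\chi'=(1+u^2)\psi-3u$.

Suppose that $\nu=\chi(u_0)>0$ and $\chi'(u_0)<0$. Then the function first falls, next rises until $u_0$, and then falls again. Its maximum is the larger of $1/2$ and its value at $u_0$. Two such points are:

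| $u_0$ | $Q(u_0)$ | $\phi(u_0)$ | $\chi(u_0)$ | $\chi'(u_0)$ | value at $u_0$ |
|---|---|---|---|---|---|
| 0.60 | 0.274253 | 0.333225 | 0.13382 | $-0.68$ | 0.52684 |
| 0.56 | 0.287740 | 0.341046 | 0.15887 | $-0.57$ | 0.49621 |

Raising $\nu$ to 0.134 and 0.16, respectively, only lowers the function. ∎

**Lemma 2** *Let $C,M\succeq0$.*

*(a) For $\nu>0$, $\ \sigma_x(C,H'H/\nu)^2=\min_w\{(e_x-H'w)'C(e_x-H'w)+\nu\|w\|^2\}$. Hence $\sigma_x$ is concave in $C$.*

*(b) $\sigma_x$ is convex in $M$, and $\sigma_x(C,kM)\ge\sigma_x(C,M)/\sqrt k$ for $k\ge1$.*

*(c) Let $V=C^{1/2}(I+C^{1/2}MC^{1/2})^{-1/2}O$ with $O$ orthogonal. Then $VV'=D(C,M)\preceq C$ and $V'MV\preceq I$. For every $\tilde M\succeq0$,*
$$V(I+V'\tilde MV)^{-1}V'=D(C,M+\tilde M).$$

*(d) If $J=1$ and $C\in\mathcal C$, then $O$ can be chosen so that $V\eta\in\Theta$ for all $\eta\in[-1,1]^d$.*

*Proof.* Part (a) is the ridge identity $\min_w\{\|a-B'w\|^2+\nu\|w\|^2\}=a'(I+B'B/\nu)^{-1}a$, with $a=C^{1/2}e_x$ and $B=HC^{1/2}$. The square root of a minimum of nonnegative affine functions is concave.

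For (b), either $C^{1/2}e_x=0$ and $\sigma_x=0$, or
$$\sigma_x^{-2}=\min\left\{\eta'(I+C^{1/2}MC^{1/2})\eta:\ e_x'C^{1/2}\eta=1\right\}.$$
This is positive and concave in $M$, so its power $-1/2$ is convex. Replacing $M$ by $kM$ multiplies it by at most $k$.

Part (c) follows by substitution. For (d), choose $O$ to make $V'A_1V$ diagonal. Then $\eta'V'A_1V\eta\le\operatorname{tr}(A_1VV')\le\operatorname{tr}(A_1C)\le1$. ∎

**Lemma 3** *Let $g$ be either $G$ or $g_{c,\nu}(\gamma,s)\equiv c^2\gamma/4+\nu s^2/\gamma$, with $0<c\le1$ and $\nu>0$. With $g$ in place of $G$, the value of (2) is*
$$\sup_{C\in\mathcal C}\sum_xp_x\inf_{w_x,\gamma_x}\left\{g(\gamma_x,\|w_x\|)+\frac{r_x'Cr_x}{\gamma_x}\right\}.\tag{5}$$
*For $g=g_{c,\nu}$, this equals $c\,\sup_{C\in\mathcal C}\sum_xp_x\,\sigma_x(C,H'H/\nu)$.*

*Proof.* A small multiple of $I$ is strictly feasible in $\mathcal C$. For any $B\succeq0$, semidefinite duality thus gives
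$$\inf\Big\{\sum_j\lambda_j:\lambda\ge0,\ B\preceq\sum_j\lambda_jA_j\Big\}=\sup_{C\in\mathcal C}\operatorname{tr}(BC),$$
where both sides may be infinite. The value of the program is therefore $\inf_{w,\gamma}\sup_CF$, where
$$F=\sum_xp_x\left[g(\gamma_x,\|w_x\|)+r_x'Cr_x/\gamma_x\right].$$
This function is convex in $(w,\gamma)$ and affine in $C$.

Denote (5) by $W$. Clearly $\inf\sup F\ge W$. For the converse, assume $W<\infty$ and fix $\varepsilon\in(0,1/2)$. The set
$$\Big\{(w,\gamma):\ \gamma_x\ge\varepsilon\text{ for all }x,\ \ \sum_xp_x\,g(\gamma_x,\|w_x\|)\le W+1\Big\}$$
is convex. It is compact because $g$ is at least a positive multiple of $\gamma+s$. Since $g(\gamma+\varepsilon,s)\le g(\gamma,s)+\varepsilon$, it contains, for each $C$, a point with $F\le W+2\varepsilon$. By Sion's theorem, it contains a point with $\sup_CF\le W+2\varepsilon$.

The last claim follows by minimizing over $\gamma_x$ and applying lemma 2(a). ∎

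**Proposition 1**

(i) Fix $x$ and drop it from the notation. Let $m=w'H\theta$, so that treatment 1 is assigned with probability $\Phi(m/s)$. Assume $\tau\ge0$; otherwise, change the signs of $\tau$ and $m$. With $z=m/s$, regret is
$$\tau Q(z)=szQ(z)+(\tau-m)Q(z)\le szQ(z)+\frac{\gamma Q(z)^2}{4}+\frac{(\tau-m)^2}{\gamma}.$$

Because $s\ge\gamma/\sqrt{8\pi}$, lemma 1(a) shows that the first two terms on the right are maximized over $\mathbb R$ at some $z\ge0$. If $s=\|w\|$, their maximum is $G(\gamma,\|w\|)$. If $s=\gamma/\sqrt{8\pi}$, it is attained at $z=0$ and equals $\gamma/16\le G(\gamma,\|w\|)$. In both cases, regret at $x$ is at most $G(\gamma,\|w\|)+(r'\theta)^2/\gamma$. Sum over $x$ and use the constraint in (2).

(ii) By lemma 3, the first claim follows if the inner infimum in (5) equals $\rho_x(C)$ for $g=G$. By lemma 1(a), the maximum defining $G$ can be restricted to $u\in[0,1]$, and the maximand is quasiconcave in $u$. Apply Sion's theorem and minimize over $\gamma$. The infimum becomes
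$$\max_{u\in[0,1]}\ Q(u)\,\inf_w\left\{\|C^{1/2}(e_x-H'w)\|+u\|w\|\right\}.$$

Note that $\theta\theta'\preceq C$ if and only if $\theta=C^{1/2}\eta$ for some $\|\eta\|\le1$. The first norm is thus $\max_{\theta\theta'\preceq C}(e_x-H'w)'\theta$. A second interchange shows that the infimum over $w$ equals
$$\max\{e_x'\theta:\ \theta\theta'\preceq C,\ \|H\theta\|\le u\}.$$
Maximizing over $u$ yields $\rho_x(C)$, subject to the additional constraint $\|H\theta\|\le1$. This constraint is immaterial, because $uQ(u)$ decreases on $[1,\infty)$ and $\theta$ can be scaled down.

If $U<\infty$, take a minimizing sequence for (2) along which the vectors $w_x/s_x$ converge in the unit ball. The limits, with $s_x=1$, define a probit rule, and regret converges at every $\theta$. By (i) and Fatou's lemma, this rule has expected regret of at most $U$ under every $\pi\in\Gamma$. The set $\Gamma$ includes all point masses on $\Theta$.

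(iii) If $\theta\theta'\preceq C\in\mathcal C$, then $\theta\in\Theta$. Hence $U\le\sum_xp_x\sup_{\theta\in\Theta}e_x'\theta\,Q(\|H\theta\|)$. The supremum for $x$ can be restricted to vectors $\theta^x$ supported on block $x$. Given such vectors, consider the prior $\sum_x\epsilon_x\theta^x$ with independent fair signs $\epsilon_x$. It is supported on $\Theta$ and forces regret $|e_x'\theta^x|\,Q(\|H\theta^x\|)$ at every $x$. Thus $R^*\ge U$. ∎

**Proposition 2**

Let $(c,\nu)$ be either pair from lemma 1(b). Since $suQ\le\gamma u^2Q^2/(4\nu)+\nu s^2/\gamma$, one has $G\le g_{c,\nu}$. By proposition 1(ii) and lemma 3,
$$U\le c\,\sup_{C\in\mathcal C}\sum_xp_x\,\sigma_x(C,H'H/\nu).\tag{6}$$
The right-hand side is the value of the program that uses $g_{c,\nu}$, so the bounds below apply to that program as well.

Fix $C\in\mathcal C$ and take $V$ from lemma 2 with $M=H'H/\nu$. Let $a_x=V'e_x$. Then
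$$\|a_x\|=\sigma_x(C,H'H/\nu),\qquad V'H'HV\preceq\nu I.$$

(i) Use $(c,\nu)=(0.527,0.134)$. Let $\theta=V\epsilon$, where $\epsilon$ is a vector of independent fair signs. By lemma 2(d), this prior is supported on $\Theta$. Szarek's (1976) inequality states that $\mathbb E|a'\epsilon|\ge\|a\|/\sqrt2$ for every vector $a$.

Consider the auxiliary observation $\tilde Z=\sqrt\nu\,\epsilon+\tilde\xi$ with $\tilde\xi\sim N(0,I)$. The actual data can be generated from it: take $HV\tilde Z/\sqrt\nu$ and add independent normal noise with covariance $I-HVV'H'/\nu\succeq0$. It therefore suffices to bound (4) for $\tilde Z$.

The posterior means of the $\epsilon_k$ are $\tanh(\sqrt\nu\tilde Z_k)$, which are independent and centered. The density of $\tilde Z_k$ is $e^{-\nu/2}\cosh(\sqrt\nu z)\phi(z)$. With $\zeta\sim N(0,1)$, Jensen's inequality gives
$$\mathbb E\tanh^2(\sqrt\nu\tilde Z_k)=1-e^{-\nu/2}\,\mathbb E\frac1{\cosh(\sqrt\nu\zeta)}\le1-e^{-\nu}.$$
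Thus $\mathbb E|\mathbb E(\tau_x\mid\tilde Z)|\le\|a_x\|\sqrt{1-e^{-\nu}}$, and (4) is at least
$$\tfrac12\left(2^{-1/2}-\sqrt{1-e^{-0.134}}\right)\|a_x\|\ge0.176\,\|a_x\|.$$
Sum over $x$ and take the supremum over $C$ to obtain $R^*\ge0.176S$. Now use (6) and $0.527/0.176<3$.

(ii) Use $(c,\nu)=(0.5,0.16)$ and let $\theta=V\eta$ with $\eta\sim N(0,I)$. This prior belongs to $\Gamma$ because $VV'\preceq C$. The posterior mean of $\tau_x$ is centered normal, with variance of at most $\|a_x\|^2\nu/(1+\nu)$. Hence (4) is at least
$$\frac1{\sqrt{2\pi}}\left(1-\sqrt{\frac{0.16}{1.16}}\right)\|a_x\|\ge\frac{\|a_x\|}4.$$
Comparison with (6) proves the claim.

(iii) Divide the prior from (ii) by $T=2\sqrt{\log(566J)}$. This makes the data less informative about $\eta$, so expected regret at $x$ is at least $\|a_x\|/(4T)$.

The eigenvalues $l_k$ of $V'A_jV$ are nonnegative and sum to at most one. Hence
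$$\mathbb E\exp(\eta'V'A_jV\eta/4)=\prod_k(1-l_k/2)^{-1/2}\le\sqrt2.$$
It follows that $\Pr(\theta\notin\Theta)\le\sqrt2Je^{-T^2/4}\le1/400$.

Regret at $x$ never exceeds $|\tau_x|$. By the Cauchy-Schwarz inequality, states outside $\Theta$ contribute at most $\|a_x\|/(20T)$ to its expectation. Therefore $R^*\ge\sum_xp_x\|a_x\|/(5T)$, and (6) gives $U\le\frac52TR^*$. ∎

**Corollary 1** Choose a finite-valued measurable $\tilde e$ with $\int\|e_x-\tilde e_x\|\,dP\le\varepsilon$. Replacing $e$ by $\tilde e$ changes the regret of any rule in any state by at most $\varepsilon$.

In the new problem, averaging a rule over the level sets of $\tilde e$ leaves regret unchanged. Also, $\theta$ matters only through its projection on the span of the values of $\tilde e$ and the rows of $H$. Propositions 1 and 2(i) apply to this finite problem. They yield a probit rule whose maximal regret in the original problem is at most $3(R^*+\varepsilon)+\varepsilon$. ∎

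**Example 1** The proof of proposition 1(ii) represents $\rho_x$ as an infimum of affine functions of $C$. The objective in (1) is therefore concave, and $C$ can be averaged over permutations of the covariate values.

An invariant $C\in\mathcal C$ has an arbitrary eigenvalue along $\mathbf 1$ and a common eigenvalue of at most $B^2/(K-1)$ on its orthogonal complement. Write $\theta=a\mathbf 1/\sqrt K+\theta_\perp$ and $b=\sqrt{K-1}\,\|\theta_\perp\|$. As the first eigenvalue grows, the constraint $\theta\theta'\preceq C$ becomes $b\le B$. Given $(a,b)$, the largest value of $\tau_x$ is $(a+b)/\sqrt K$. This proves the formula.

The function $uQ(u)$ has its maximum, just under 0.17, at $u_*\approx0.752$. This gives $U\le(0.17+0.5)/\sqrt K$ for $B=1$.

For $B=1$, the two states with $\tau_x=\pm u_*$ and all other effects zero are feasible. The essentially unique best response to their even mixture assigns treatment by the sign of $Z_x$. That rule has maximal regret $u_*Q(u_*)$ at $x$, so it is the minimax regret rule for $x$ alone. Using it everywhere incurs regret $u_*Q(u_*)$ when all effects equal $u_*$. ∎

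**Example 2** Normalize a probit rule so that $s_x=1$ and $\|w_x\|\le1$. If $\theta$ is $\sqrt d$ times the $k$th unit vector, regret at $x$ is at least $\sqrt d\,Q(\sqrt d\,|w_{xk}|)$. The average of $\sqrt d\,|w_{xk}|$ over $k$ is at most one, and $Q$ is convex and decreasing on $[0,\infty)$. This proves the first claim.

For the second, let $\hat\theta$ be the projection of $Z$ on $\Theta$. Then
$$\|\hat\theta-\theta\|^2\le2\xi'(\hat\theta-\theta)\le4\sqrt d\,\|\xi\|_\infty.$$
Assigning treatment by the sign of $e_x'\hat\theta$ incurs regret of at most $\mathbb E\sum_xp_x|e_x'(\hat\theta-\theta)|\le\mathbb E\|\hat\theta-\theta\|$. Finally, $\mathbb E\|\xi\|_\infty\le\sqrt{2\log2d}$. ∎

**Proposition 3**

*Upper bound.* Under either implementation of $n$, $\hat\tau_x$ has mean $w_x'H\theta$. Its variance is at most $\|w_x\|^2$, because $|2Y_k-1|\le1$.

Drop $x$, put $b=\gamma/4$, and assume $\tau\ge0$, the other case being symmetric. Then
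$$\tau(1-\delta)\le\frac{\tau(b-\hat\tau)^+}{2b}\le\frac{(b+\tau-\hat\tau)^2}{8b}.$$
Expected regret at $x$ is thus at most
$$\frac{(b+r'\theta)^2+\|w\|^2}{8b}\le\frac\gamma{16}+\frac{\|w\|^2}{2\gamma}+\frac{(r'\theta)^2}\gamma.$$
Lemma 3 with $c=\nu=1/2$ and $H'H=M(n)$ gives the bound $\Lambda(n)/2$.

*A family of states.* Fix $C\in\mathcal C$ and an allocation $n$. Take $V$ from lemma 2(d) with $M=2M(n)$. Put $a_x=V'e_x$ and $L=\sum_xp_x\|a_x\|$.

For $\alpha\in(0,1)$ and $\eta\in[-1,1]^d$, let $\theta=\alpha V\eta$ and let outcomes be binary. By (3), $m_i\equiv f_i'\theta$ satisfies $|m_i|\le\alpha$. Under any sequential design, the probabilities with which cells are selected do not involve $\eta$. The score for $\eta$ is therefore
$$\sum_{k=1}^N\alpha V'f_{i_k}\,\frac{2Y_k-1-m_{i_k}}{1-m_{i_k}^2}.$$
The summands are martingale differences. If $n(\eta)$ denotes the expected cell counts, Fisher information satisfies
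$$\mathcal I(\eta)\preceq\kappa\,V'M(n(\eta))V,\qquad\kappa\equiv\frac{\alpha^2}{1-\alpha^2}.\tag{7}$$

*Lower bound in (i).* Here $n(\eta)=n$, so $\mathcal I(\eta)\preceq\kappa I/2$. Fix a rule and let $q(\eta)=\mathbb E_\eta(2\delta_x-1)$. The Cauchy-Schwarz inequality gives $\|\nabla q\|\le\sqrt{\kappa/2}$.

Let $\eta$ be uniform on the cube. Integration by parts, together with $\mathbb E[(1-\eta_k^2)^2/4]=2/15$, yields
$$\mathbb E\left[a_x'\eta\;q(\eta)\right]=\mathbb E\sum_ka_{xk}\frac{1-\eta_k^2}2\,\partial_kq(\eta)\le\sqrt{\kappa/15}\;\|a_x\|.$$
For independent uniform variables on $[-1,1]$, the sharp Khinchine inequality of Latała and Oleszkiewicz (1995) gives $\mathbb E|a'\eta|\ge\sqrt{2/(3\pi)}\,\|a\|$. With $\alpha=3/5$, expected regret is at least
$$\frac3{10}\left(\sqrt{\frac2{3\pi}}-\frac3{4\sqrt{15}}\right)L\ge0.0801\,L.$$
Take the supremum over $C$.

*Part (ii).* Let $L(n,C)=\sum_xp_x\,\sigma_x(C,2M(n))$. This function is continuous. By lemma 2, it is convex in $n$ and concave in $C$. Hence $\Lambda$ is convex and lower semicontinuous, $n^*$ exists, and Sion's theorem gives
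$$\Lambda(n^*)=\sup_{C\in\mathcal C}\min_{n\in\mathcal N}L(n,C).\tag{8}$$

Fix $C$. In the construction above, let $n$ minimize $L(\cdot,C)$ over $\mathcal N$, and set $\alpha=4/5$, so that $\kappa=16/9$. Let the $\eta_k$ be independent with density proportional to $(1-\eta_k^2)^6$ on $[-1,1]$. This density has variance $1/15$ and Fisher information $I_0=78/5$.

The prior density is smooth and vanishes at the boundary. The van Trees inequality (Gill and Levit 1995) thus states that any estimator of $a'\eta$ has Bayes mean squared error of at least $a'(I_0I+\mathbb E\,\mathcal I(\eta))^{-1}a$. Put $\bar n=\mathbb E\,n(\eta)\in\mathcal N$. By (7) and lemma 2(c), the bound for $a_x$ is at least
$$I_0^{-1}\,\sigma_x\big(C,\ 2M(n)+\kappa M(\bar n)/I_0\big)^2.$$

The second argument equals $k\cdot2M(\tilde n)$, where $k=1+\kappa/(2I_0)$ and $\tilde n\in\mathcal N$ is a convex combination of $n$ and $\bar n$. Put $\tilde\sigma_x=\sigma_x(C,2M(\tilde n))$. By lemma 2(b), the mean squared error is at least $\tilde\sigma_x^2/(I_0+\kappa/2)$. By the choice of $n$, $\sum_xp_x\tilde\sigma_x\ge L$.

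Let $b_x^2$ be the second moment of the posterior mean of $a_x'\eta$. The variance decomposition gives
$$b_x^2+\frac{\tilde\sigma_x^2}{I_0+\kappa/2}\le\frac{\|a_x\|^2}{15}.$$
Take square roots, average over $x$, and use the triangle inequality in $\mathbb R^2$. The result is
$$\sum_xp_xb_x\le L\sqrt{\frac1{15}-\frac1{I_0+\kappa/2}}\le0.0776\,L.$$

If $a_x\ne0$, then $a_x'\eta$ has a symmetric log-concave density. The survival function $\bar F$ of $|a_x'\eta|$ is then log-concave, so $\bar F(y+z)\le\bar F(y)\bar F(z)$ for $y,z\ge0$. Integrating over $y$ and $z$ gives $\mathbb E(a_x'\eta)^2\le2(\mathbb E|a_x'\eta|)^2$. Hence $\mathbb E|a_x'\eta|\ge\|a_x\|/\sqrt{30}$.

By (4), expected regret is at least $\frac25(30^{-1/2}-0.0776)L\ge0.0419\,L$. Take the supremum over $C$ and use (8). ∎

**Proposition 4**

For rational vectors $b_1,\dots,b_K$, let
$$v=\tfrac12\max_{\|\eta\|\le1}\sum_k|b_k'\eta|.$$
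Briët, Regev, and Saket (2017, theorem 1.3) prove that approximating $v$ within any fixed factor smaller than $\sqrt{\pi/2}$ is NP-hard. Nesterov (1998) shows that it can be approximated within any larger factor in polynomial time.

(i) Take $K$ equally frequent covariate values, $\tau_k=Kb_k'\eta$, the restriction $\|\eta\|\le1$, and $H=0$. For any rule, regret averaged over $\eta$ and $-\eta$ equals $\frac12\sum_k|b_k'\eta|$. Tossing a fair coin incurs exactly this regret in each state. Hence $R^*=v$.

(ii) Using Nesterov's approximation, rescale the $b_k$ so that $v\in[1/2,1]$. Take equally frequent covariate values $0,\dots,K$ and $\theta=(y,r,\eta)$, with
$$\tau_0=(K+1)(y+r),\qquad\tau_k=(K+1)b_k'\eta,\qquad r^2+\|\eta\|^2\le1,\qquad Z=3y+\xi.$$
The factors $K+1$ cancel the frequencies. Put $R_0=\sqrt{v^2+1/4}$, so that $R_0\le1.119$.

First, $R^*\le R_0$. Toss fair coins at all $k\ge1$. At covariate value 0, use the probit rule for the effect $y+r$ with $w=1/3$ and $\gamma=2/R_0$. Since $\gamma/\sqrt{8\pi}>1/3$, the proof of proposition 1(i) bounds total regret by
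$$\frac\gamma{16}+\frac{r^2}\gamma+v\|\eta\|\le\frac\gamma{16}+\frac{\gamma v^2}4+\frac{r^2+\|\eta\|^2}\gamma\le R_0.$$

Now take any rule with maximal regret of at most $(1+c)R^*$, where $c=10^{-4}$. Fix $y=0.01$, and let $q$ be the resulting probability of treatment 1 at covariate value 0. No treatment probability depends on $(r,\eta)$.

Regret at covariate value 0 is at least $(y+r)(1-q)$, and it is also at least $-(y+r)q$. As in (i), Nature can force regret $v\sqrt{1-r^2}$ at the other covariate values. Maximizing over $r$ gives
$$y(1-q)+\sqrt{v^2+(1-q)^2}\le(1+c)R_0,\qquad-yq+\sqrt{v^2+q^2}\le(1+c)R_0.$$

Put $\Delta=q-1/2$. By convexity, $\sqrt{v^2+z^2}\ge R_0+(z-1/2)/(2R_0)$ for all $z$. The two inequalities therefore imply
$$\left|\frac\Delta{2R_0}-\frac y2\right|\le cR_0+y\Delta.$$
This first yields $\Delta\le0.0118$, and then
$$\left|\frac\Delta{yR_0}-1\right|\le\frac{2cR_0}y+2\Delta<0.047.$$

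If the rule is efficient, one can simulate $Z$ to the required precision and run the rule a constant number of times. With probability at least $2/3$, this gives an estimate $\hat R=\hat\Delta/y$ in $[0.95R_0,\,1.05R_0]$. Since $R_0^2\le2v^2$,
$$0.805\,v^2\le\hat R^2-\tfrac14\le1.205\,v^2.$$
Thus $v$ is determined within the factor $\sqrt{1.205/0.805}<1.23<\sqrt{\pi/2}$ in randomized polynomial time. This implies NP $\subseteq$ BPP. ∎
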